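# A Short Proof That Adversarial Collaborative Filtering Lowers Recommendation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (NeurIPS 2024) state that, in a Gaussian recommender system, an epoch of Adversarial Collaborative Filtering (ACF) leaves a smaller recommendation error than an epoch of standard Collaborative Filtering (CF), with or without poisoned data. We give one short proof for both cases. Each method errs exactly when the same scalar falls below a threshold, and the threshold of ACF is the lower one. The argument needs the adversarial epoch to preserve the direction of the item embedding. The printed hypothesis does not always ensure this, and the printed theorem then fails. We prove the theorem, in the sense in which its authors evaluate the error, in every parameter setting where it is true, with a sharp item-side bound on the perturbation. The same proof gives a version that uses no approximation.

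## 1 Introduction

Collaborative Filtering (CF) predicts preferences from learned user and item embeddings, which an attacker can distort by adding fake users. Adversarial Collaborative Filtering (ACF) trains against perturbations of those embeddings [2]. In experiments it both resists such attacks and improves accuracy on clean data [1, 2].

Zhang et al. [1] explain this in a single-item Gaussian model. Their main result (Theorem 1 for clean data, Theorem 2 for poisoned data) concerns the epoch that follows $t$ epochs of standard training. It asserts that ACF then has strictly smaller error than CF for a user $u$ whenever

$$\epsilon<\frac{\min(\|u_{(t)}\|,\|\bar u\|)}{\eta\lambda}\qquad\text{and}\qquad\|\bar u\|\gg\sigma. \tag{1}$$

Here $\epsilon$ is the perturbation magnitude, $\eta$ the learning rate and $\lambda$ the adversarial weight, while $\bar u$ and $\sigma$ describe the user population. Their proof unrolls the training history through three coupled recursions and writes the error gap as a difference of Gaussian distribution functions. It then repeats the computation with the fake users included. This raises two questions:

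i. *How much of this computation does the comparison need?*

ii. *For which parameters is the comparison true?*

Our answers are as follows.

- One formula for the two margins (Proposition 1) gives the clean and poisoned results together (Theorems 1 and 2). The complete proof is Appendix B.1, and it uses no result of [1].
- The term $\|\bar u\|$ in the bound on $\epsilon$ should be $K\|\mu\|$, where $K$ is an explicit constant and $\mu$ is the mean initial item embedding. If $K\|\mu\|\ge\|\bar u\|$, our theorems contain those of [1]. Otherwise the statements of [1] are false (Theorem 3).
- In [1], the condition $\|\bar u\|\gg\sigma$ serves to replace a random norm by its mean. We prove the comparison under that convention. We also prove it without the convention, on an explicit event of high probability. One of these two qualifications is needed (Theorem 4).

## 2 Preliminary

**Definition 1 (Gaussian Recommender System [1]).** There are $n\ge2$ genuine users, with ratings $r_i\in\{\pm1\}$ and initial embeddings $u_i\sim\mathcal N(r_i\bar u,\sigma^2I)$ in $\mathbb R^d$. An attacker adds $n'\ge0$ fixed fake users $(u',r')$, and the data are *clean* if $n'=0$. Put $N=n+n'$, and write $x_i=r_iu_i$ for each of the $N$ users. The item embedding $v$ starts at $w=\frac1N\sum_i x_i$. The system *errs* on user $i$ when the *margin* $\langle x_i,v\rangle$ is at most $0$.

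**Collaborative Filtering.** A standard epoch is a gradient step of size $\eta>0$ on the loss $-\sum_i r_i\langle u_i,v\rangle$. With $m=\frac1N\sum_i x_i$, it is the simultaneous update

$$x_i\leftarrow x_i+\eta v,\qquad v\leftarrow v+\eta Nm. \tag{2}$$

**Adversarial Collaborative Filtering.** Let $\lambda,\epsilon>0$. An adversarial epoch adds $-\lambda r_i\langle u_i+\Delta_u,v+\Delta_v\rangle$ to the loss of each user. As in the proofs of [1], the perturbations are the normalized gradients $\Delta_u=-\epsilon r_iv/\|v\|$ and $\Delta_v=-\epsilon r_iu_i/\|u_i\|$, held constant during differentiation. With $\kappa=\eta\lambda\epsilon$, the update is

$$x_i\leftarrow\Big(1-\frac{\kappa}{\|x_i\|}\Big)x_i+\eta(1+\lambda)v,\qquad v\leftarrow v+\eta(1+\lambda)Nm-N\kappa\frac{v}{\|v\|}. \tag{3}$$

**Randomness.** Also as in [1], we hold one genuine user's rating $r$ and pre-trained embedding $u_{(t)}$ fixed, and take probabilities over $w\sim\mathcal N(\mu,s^2I)$, where

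$$\mu=\frac{n\bar u+\sum r'u'}{N},\qquad s=\frac nN\cdot\frac{\sigma}{\sqrt{n-1}}.$$

The sum runs over the fake users, so $\mu=\bar u$ for clean data. We write $\Phi$ for the standard normal distribution function. Appendix A reviews earlier work.

## 3 Theoretical Comparison of ACF and CF

### 3.1 Why Does the Adversarial Epoch Make Fewer Errors?

The effect of pre-training on the item is summarized by the positive constants

$$\begin{pmatrix}a\\ b\end{pmatrix}=\begin{pmatrix}1&\eta\\ \eta N&1\end{pmatrix}^{t}\begin{pmatrix}1\\1\end{pmatrix},\qquad K=\frac bN+\eta(1+\lambda)a.$$

**Proposition 1.** *Suppose $x=ru_{(t)}$ and $w$ are nonzero, and put*

$$\theta=1-\frac{\kappa}{\|x\|},\qquad Z=\frac{\langle x,w\rangle}{b\|w\|^2}.$$

*The user's margins after epoch $t+1$ are positive multiples of*

$$Z+\eta\quad\text{(CF)},\qquad\qquad\Big(K-\frac{\kappa}{\|w\|}\Big)\big(\theta Z+\eta(1+\lambda)\big)\quad\text{(ACF)}. \tag{4}$$

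The proofs in [1] invoke $\|\bar u\|\gg\sigma$ to make two substitutions. We record them as a definition, so that every statement below is exact.

**Definition 2 (Recommendation Error).** The *exact errors* $\mathrm{Err}$ and $\mathrm{Err}^{\rm adv}$ are the probabilities that the respective expressions in (4) are at most $0$. The *mean-norm errors* $\overline{\mathrm{Err}}$ and $\overline{\mathrm{Err}}{}^{\rm adv}$ are the same probabilities after $\kappa/\|w\|$ is replaced by $\kappa/\mathbb E\|w\|$, and $\|w\|^2$ in $Z$ by $\mathbb E\|w\|^2$.

The mean-norm errors are the quantities that the proofs in [1] compare.

**Theorem 1 (Clean data).** *Let $n'=0$, so that $\mu=\bar u$. Let $\sigma>0$ be arbitrary, and assume*

$$\epsilon<\frac{\min(\|u_{(t)}\|,\,K\|\mu\|)}{\eta\lambda}. \tag{5}$$

*(a) We have $\overline{\mathrm{Err}}>\overline{\mathrm{Err}}{}^{\rm adv}$.*

*(b) Make no substitution, and let $G=\{\|w\|>\kappa/K\}$. Then $\mathbb P(G)\ge\Phi\big((\|\mu\|-\kappa/K)/s\big)$, which tends to $1$ as $\sigma\to0$. At every outcome in $G$, ACF errs only if CF errs. Moreover,*

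$$\mathbb P(\text{CF errs}\mid G)>\mathbb P(\text{ACF errs}\mid G)$$

*unless both sides are zero.*

**Theorem 2 (Poisoned data).** *For any set of fake users, (5) implies both conclusions of Theorem 1.*

Appendix B.1 proves these three statements. If the fake users satisfy $\|u'\|_\infty\le\alpha$, as in [1], then $\|\mu\|\ge(n\|\bar u\|-n'\sqrt d\,\alpha)/N$. Using this lower bound in (5) covers all such attacks at once.

### 3.2 Can the Conditions Be Weakened?

Condition (1) implies (5) when $K\|\mu\|\ge\|\bar u\|$. For $\mu\neq0$, enough pre-training guarantees this, because

$$K>(1+\eta\sqrt N)^t/N. \tag{6}$$

For example, $t\ge65$ suffices for $30{,}000$ clean users and $\eta=10^{-3}$. In every remaining setting, the printed claim is false.

**Theorem 3 (The constant $K$ is sharp).** *If $K\,\mathbb E\|w\|<\kappa<\|u_{(t)}\|$ and $r\langle u_{(t)},\mu\rangle\ge0$, then*

$$\overline{\mathrm{Err}}<\tfrac12<\overline{\mathrm{Err}}{}^{\rm adv}.$$

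*In particular, whenever $K\|\mu\|<\|\bar u\|$, there are a user and an $\epsilon$ allowed by (1) for which ACF is worse for all small $\sigma$.*

For a concrete case, take clean data with $n=100$, $t=1$, $\eta=0.01$, $\lambda=1$, $\|\bar u\|=1$ and $x=1.01\bar u$. Condition (1) allows every $\epsilon<100$, and we choose $\epsilon=5$. At $w=\bar u$, the next epoch produces

$$(x,v)=(1.03\,\bar u,\ 3.01\,\bar u)\ \text{ under CF},\qquad(x,v)=(\bar u,\ -0.98\,\bar u)\ \text{ under ACF}.$$

ACF has reversed the item. As $\sigma\to0$, the error of CF tends to $0$ and that of ACF tends to $1$, in both senses of Definition 2. The step of [1] that fails is the assertion that (1) makes the coefficient of the updated item embedding positive.

Finally, even under (5), the conditioning in part (b) cannot be dropped.

**Theorem 4 (The event $G$ is needed).** *For clean data, assume (5) and let $ru_{(t)}$ be a positive multiple of $\bar u$. Then $\mathrm{Err}<\mathrm{Err}^{\rm adv}$ for all sufficiently small $\sigma$.*

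For such a user, a reversal of the item is rare, but an error of CF is rarer still. Appendix B.2 proves (6) and Theorems 3 and 4.

## 4 Conclusion

As long as the item keeps its direction, an adversarial epoch lowers the error threshold for $Z$ from $-\eta$ to $-\eta(1+\lambda)/\theta$. Fake users change the distribution of $Z$ but neither threshold, so one argument covers clean and poisoned data.

**Limitations.** We treat the single-item model and first-order perturbations of [1]. Its further bounds on error reduction in later epochs are separate results, which we do not address.

**Broader Impacts.** A perturbation that is safe for a user's embedding can still reverse the item, because the item accumulates the perturbations of all $N$ users. Rules for choosing the magnitude should account for both constraints.

## Appendix A. Related Work

### A.1 Adversarial Training for Recommendation

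He et al. [2] introduced adversarial training of recommender embeddings, adapting the linearized perturbations of Goodfellow et al. [3]. Anelli et al. [4] compared the sizes of standard and adversarial gradient updates in order to study popularity bias.

### A.2 Analyses in Gaussian Models

The model of [1] builds on Wu et al. [5] and Schmidt et al. [6]. The proof in [1] is the closest work to ours, and the only earlier argument for this comparison that we know. Two ideas come from it: the pre-trained item is a multiple of the initial one, and the two error events differ by a threshold.

Our simplification is to track the mean user together with the item. This pair evolves on its own, whoever the users are, so both the unrolled recursions and the separate poisoned computation disappear. Strictness then needs only that a Gaussian gives positive mass to nonempty open sets.

## Appendix B. Proofs

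### B.1 Proofs for Section 3.1

**Proof of Proposition 1.** Averaging (2) over all users gives $(m,v)\leftarrow(m+\eta v,\ v+\eta Nm)$. Both vectors start at $w$, so after $t$ epochs $m=aw$ and $v=bw$. By (2) and (3), the next epoch sends $(x,v)$ to

$$\begin{aligned}
&\big(x+\eta bw,\ \ (b+\eta Na)\,w\big)&&\text{under CF},\\
&\big(\theta x+\eta(1+\lambda)bw,\ \ N(K-\kappa/\|w\|)\,w\big)&&\text{under ACF}.
\end{aligned}$$

Take the inner product of each pair. Dividing by $(b+\eta Na)b\|w\|^2$ and $Nb\|w\|^2$, respectively, gives (4). ∎

**Proof of Theorems 1 and 2.** By (5), $0<\theta<1$, so $\tau:=\eta(1+\lambda)/\theta$ exceeds $\eta$. Whenever the first factor of the ACF expression in (4) is positive,

$$\text{CF errs}\iff Z\le-\eta,\qquad\qquad\text{ACF errs}\iff Z\le-\tau. \tag{7}$$

(a) After substitution that factor is positive, since $K\,\mathbb E\|w\|\ge K\|\mu\|>\kappa$. Also, $Z=\langle x,w\rangle/(b\,\mathbb E\|w\|^2)$ is a nondegenerate Gaussian. Hence

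$$\overline{\mathrm{Err}}-\overline{\mathrm{Err}}{}^{\rm adv}=\mathbb P(-\tau<Z\le-\eta)>0.$$

(b) The event $G$ contains the half-space $\{\langle w,\mu\rangle/\|\mu\|>\kappa/K\}$, which gives the bound on $\mathbb P(G)$. On $G$ the factor is positive, so by (7) every error of ACF is an error of CF.

Suppose $\mathbb P(\text{CF errs}\mid G)>0$. The set $\{Z=-\eta\}$ lies on a sphere and is null, so some $w\in G$ has $Z(w)<-\eta$. As $c$ increases from $1$, the point $cw$ stays in $G$ while $Z(cw)=Z(w)/c$ rises continuously towards $0$. The open set $G\cap\{-\tau<Z<-\eta\}$ is therefore nonempty and has positive probability. On it, only CF errs. ∎

### B.2 Proofs for Section 3.2

**Proof of (6).** The pair $(\sqrt N a,\,b)$ starts with both entries at least $1$. Each epoch adds to each entry $\eta\sqrt N$ times the other. Thus $b\ge(1+\eta\sqrt N)^t$, and $K>b/N$. ∎

**Proof of Theorem 3.** We still have $0<\theta<1$, but the first ACF factor in (4) is now negative after substitution. So CF errs when $Z\le-\eta$, and ACF errs when $Z\ge-\tau$. Since $Z$ is Gaussian with nonnegative mean, these events have probability below and above $\frac12$, respectively.

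If $K\|\mu\|<\|\bar u\|$, choose $\epsilon$ so that $\kappa$ lies strictly between them. Choose any $x$ with $\|x\|>\kappa$ and $\langle x,\mu\rangle\ge0$. Then $\epsilon$ satisfies (1), and the first claim applies for small $\sigma$ because $\mathbb E\|w\|\le\|\mu\|+s\sqrt d$. ∎

**Proof of Theorem 4.** CF errs only if $\langle\bar u,w\rangle\le0$, so

$$\mathrm{Err}\le\Phi(-\|\bar u\|/s)\le e^{-\|\bar u\|^2/(2s^2)}.$$

Put $\rho=\kappa/K<\|\bar u\|$, and let $D$ be the ball with centre $\rho\bar u/(2\|\bar u\|)$ and radius $\rho/4$. On $D$ we have $Z>0$ and $\|w\|<\rho$, so ACF errs by (4). Every point of $D$ is within $\|\bar u\|-\rho/4$ of $\bar u$. Therefore

$$\mathrm{Err}^{\rm adv}\ge\operatorname{vol}(D)\,(2\pi s^2)^{-d/2}\,e^{-(\|\bar u\|-\rho/4)^2/(2s^2)},$$

which exceeds the bound on $\mathrm{Err}$ for all small $s$. ∎
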